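# Estimating Stochastic Linear Combinations of Non-linear Regressions in Few Rounds: The $1/\sqrt p$ Error Is the Price of Non-interactivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo, Guan, Li and Xu estimate a stochastic linear combination of non-linear regressions by rescaling least squares. For sub-Gaussian covariates with constant conditional moments, their $\ell_\infty$ error bound has a term $1/\sqrt p$ that does not shrink with the sample size. We first show that this term is optimal among all non-interactive statistical query and locally private algorithms, even with $e^{\Omega(p)}$ queries or users and a free choice of the final scaling. Then we determine how far the error falls with more interaction or smoother links. For bounded isotropic covariates with constant conditional moments and links with $s\ge2$ bounded derivatives, the optimal error of $R$-round algorithms of polynomial cost is
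$$p^{-(s^R-1)/2}.$$
This holds up to a constant for $R=1$ and up to logarithmic factors for every fixed $R$. The lower bounds use links close to the identity and covariates of which any $p-1$ are independent. The upper bound rests on a higher-order version of Stein's lemma for dependent covariates.

## 1. Introduction

Non-linear regression and two-layer networks with random output weights have a common generalization, studied by Wang et al. [1].

**Definition 1** ([1]). Let $x\in\mathbb R^p$, $z\in\mathbb R^k$ and $\epsilon\in\mathbb R$ be independent and centered, with $z_1,\dots,z_k$ i.i.d. of variance 1. An observation is a triple $(x,y,z)$ with
$$y=\sum_{j=1}^k z_jf_j(\langle\beta_j^*,x\rangle)+\epsilon .\tag{1}$$
The links $f_j$ are known and the law of $x$ is not. The task is to estimate $\beta_1^*,\dots,\beta_k^*$.

The Scaled Least Squares (SLS) estimator of [1] estimates $\beta_j^{ols}=\Sigma^{-1}\mathbb E[z_jyx]$, where $\Sigma=\mathbb E[xx^T]$, and multiplies it by a scalar. For Gaussian $x$ it is consistent by Stein's lemma. For bounded sub-Gaussian $x$ with constant first and second conditional moments, its $\ell_\infty$ error is at most a sampling term plus $O(1/\sqrt p)$ [1, Theorems 4 and 5].

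An advantage stressed in [1] is that the method is non-interactive: its direction comes from averages chosen before any data are seen. But SLS uses only first and second moments, and the term $1/\sqrt p$ enters through a first-order approximation. One might expect richer averages to remove it. This leads to our question:

**Can any non-interactive method beat $1/\sqrt p$, and how much does each further round of access to the data help?**

We answer both parts. Below, $s$ is the number of bounded derivatives of the links. The setting of [1] corresponds to $s=2$.

1. Every non-interactive algorithm of cost at most $e^{cp}$ has error $\Omega(p^{-(s-1)/2})$, even after the best rescaling of its output (Theorem 1). The hard instances satisfy the hypotheses of [1], so its $1/\sqrt p$ term is optimal up to a constant. If the link is unknown, the same bound holds for all estimators (Theorem 2).
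2. We extend Stein's lemma to every order under the conditional moment assumption (Theorem 3). This gives an $R$-round algorithm with error $O(p^{-(s^R-1)/2})$, in the stronger $\ell_2$ norm (Theorem 4).
3. Our main result is that this exponent is optimal for every $R$ and $s$ (Theorem 5). For $s=2$, one, two and three rounds give $p^{-1/2}$, $p^{-3/2}$ and $p^{-7/2}$. A single link, not depending on $p$, forces the same exponent in infinitely many dimensions (Theorem 6).

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results for one round and for several rounds. Section 6 contains the proofs, and Section 7 lists open problems.

## 2. Related Work

The proportionality between least squares and the true coefficient under Gaussian covariates is due to Brillinger [3]. Erdogdu, Bayati and Dicker [2] introduced SLS, the conditional moment assumption and the zero-bias analysis on which [1] builds. Goldstein and Wei [4] bound the same bias by Stein discrepancies. Wang et al. [5] apply SLS under local privacy with public unlabeled data, again for accuracies above $1/\sqrt p$. These are upper bounds for particular estimators.

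Kasiviswanathan et al. [7] related local privacy to the statistical queries of Kearns [6], and separated one round from two using masked parities. Daniely and Feldman [8] and Dagan and Feldman [9] proved one-round lower bounds for linear models under worst-case distributions. The convex optimization bound of [9] is the closest to ours, but it needs a large condition number. Our instances are well specified and isotropic, and their moment equations have condition number at most $9/7$. For several rounds, [10] gives polynomial separations in sample size, and [11, 12] give bounds for oracles that reveal only local information about an objective. Our bounds allow arbitrary queries.

Our proofs borrow several ideas:

- Using one secret as the key to another comes from [7], and the near-orthogonality argument from [13].
- Covariates concentrated near hidden parallel hyperplanes appear in [14, 15].
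- Fixing conditional moments through multiple zeros of a characteristic function comes from dither theory [16].
- Expansions for smooth functions of independent sums go back to Götze and Hipp [17]. Our replacement of an exponential by a product is in the spirit of McLeish [18].
- The later rounds of our algorithm are standard higher-order Newton steps.

The main new ingredient is a coupling of link and covariates that makes a wrong parameter look correct, at $R$ nested scales at once.

## 3. Preliminaries

We take $\Sigma=I_p/p$, as in [1, Theorem 7]. Write $v=\sqrt p\,x$ and $\theta=\beta/\sqrt p$, so that $\langle\beta,x\rangle=\langle\theta,v\rangle$.

**Definition 2.** An *$R$-round algorithm* accesses the data in $R$ batches. Each batch may depend on internal randomness and on the replies to earlier batches. Access is of one of two kinds.

- *Statistical queries.* The algorithm submits at most $q$ measurable functions $\phi$ with values in $[-1,1]$. Each reply is an arbitrary number within $\tau$ of $\mathbb E\phi(x,y,z)$. The *cost* is $q/\tau$.
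- *Local protocol.* Each of $n$ users holds an independent observation $o$ and sends one message through a channel $W(\cdot\mid o)$ chosen by the algorithm. For each channel there is a probability measure $W_0$ with $W(\cdot\mid o)\le\Lambda W_0$ for all $o$. The *cost* is $n\Lambda$.

The algorithm is *non-interactive* if $R=1$.

Local protocols include $\varepsilon$-locally private ones ($\Lambda=e^\varepsilon$) and those with $b$-bit messages ($\Lambda=2^b$). Computation is unrestricted. As usual, lower bounds for queries hold for some valid choice of replies.

**Assumption 1.** For each $i$, $|v_i|\le r$, $\mathbb E[v_i\mid v_{-i}]=0$ and $\mathbb E[v_i^2\mid v_{-i}]=1$. Here $v_{-i}$ denotes the other coordinates.

In [1] the conditioning is on $\sum_{t\ne i}\theta_tv_t$, for the true parameter. By uniqueness of Fourier transforms, our two identities say exactly that this condition holds whatever the unknown parameter is.

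Under Assumption 1, $v$ is isotropic, and it is sub-Gaussian by Azuma's inequality. Together with Bessel's inequality this gives
$$\mathbb E|\langle u,v\rangle|^l\le C_{l,r}\|u\|_2^l,\qquad \|\mathbb E[vX]\|_2^2\le\mathbb E X^2 .\tag{2}$$

**Assumption 2.** For each $j$, $\|\beta_j^*\|_\infty\le B$ and $z_jy$ has sub-Gaussian norm at most $\gamma$.

**Assumption 3.** Each link $f$ is in $C^s$, where $s\ge2$, with $|f'|\le L$ and $|f^{(l)}|\le G$ for $2\le l\le s$. Moreover $\mathbb E[Z^2f'(\sigma Z)]\ge M>0$ for $0\le\sigma\le B+1$, where $Z\sim\mathcal N(0,1)$.

The last condition is the Gaussian form of the requirement in [1] that $\ell_j(c)=c\,\mathbb E f_j'(c\langle x,\beta_j^{ols}\rangle)$ have derivative bounded below. It does not require $f$ to be monotone. Our lower bounds use only a small part of this class.

**Definition 3.** A link $f\in C^s$ is *near-linear* if $f(0)=0$, $|f'-1|\le\frac18$ and $|f^{(l)}|\le\frac18$ for $2\le l\le s$. An instance of (1) is *regular* if:

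- all links equal one near-linear $f$, and Assumption 1 holds with $r=3$;
- $\|\beta_1^*\|_\infty\le2$ and $\beta_j^*=0$ for $j\ge2$;
- the $z_j$ are random signs, and $\epsilon$ is Gaussian with standard deviation in $[\frac12,2]$.

**Lemma 1.** *Regular instances satisfy Assumptions 1–3, and the hypotheses on the model in [1, Theorems 4 and 5], with absolute constants.*

**Notations.** The constants $c,C>0$ may depend on $R$, $s$ and the constants in the assumptions, but not on $p$. We write $\chi(t)=e^{2\pi\mathrm it}$, $\hat\mu(t)=\int\chi(tu)\,\mu(du)$ and $P\phi=\int\phi\,dP$. The Hermite polynomials $He_l$ are normalized by $\mathbb E[He_l(Z)e^{\zeta Z}]=\zeta^le^{\zeta^2/2}$. The error after the best rescaling is
$$\operatorname{err}(\hat\beta,\beta)=\inf_{a\in\mathbb R}\|a\hat\beta-\beta\|_\infty .$$

## 4. Non-interactive Case

**Theorem 1.** *Fix $s\ge2$. For every $p\ge2$ there is a near-linear link with the following property. Every non-interactive algorithm of cost $T$ satisfies, on some regular instance with this link,*
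$$\operatorname{err}(\hat\beta_1,\beta_1^*)\ge c\,p^{-(s-1)/2}$$
*with probability at least $\frac12-CTe^{-p/8}$.*

The root-finding step of SLS only selects a scalar, so it cannot reduce $\operatorname{err}$. Theorem 4 of [1] gives $\operatorname{err}(\beta_j^{ols},\beta_j^*)=O(1/\sqrt p)$ on the whole class considered there. Hence, on that class, the least squares direction is optimal up to a constant among all non-interactive methods of subexponential cost.

The direction of SLS also ignores the link. This feature alone forces the same error, with no restriction on data access.

**Theorem 2.** *For every $p\ge2$ there are two regular instances, with different links and with $v$ uniform on $\{\pm1\}^p$, that give the same law to $(x,y,z)$. No vector has $\operatorname{err}$ less than $c\,p^{-(s-1)/2}$ for both parameters.*

Non-identifiability under discrete covariates is classical [19]. Theorem 2 shows that its size matches the bound of [1].

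To attain the rate of Theorem 1 for every $s$, we study the moment map of a link $f$,
$$\mathcal M(\theta)=\mathbb E[vf(\langle\theta,v\rangle)].$$
By (1), $\mathbb E[z_jyv]=\mathcal M(\theta_j^*)$ when $f=f_j$. So it suffices to approximate $\mathcal M$ using averages fixed in advance.

For $a\in[-r,r]$ and small $u\in\mathbb C$, put
$$\psi(u,a)=e^{ua}-ua-\tfrac{u^2}{2}(a^2-1),\qquad \Xi(u,a)=\log\psi(u,a)-\tfrac{u^2}2=\tfrac{u^3a^3}{6}+O(u^4).$$
For $u\in\mathbb C^p$, define the vector $F(t)=\sum_{n\ge0}t^nF_n(u,v)$ by
$$F(t)_i=\big(u_i+t^{-1}(\partial_u\Xi)(tu_i,v_i)\big)\exp\Big(t^{-2}\sum_{j=1}^p\Xi(tu_j,v_j)\Big).$$
The coefficient of $u^l$ in $\Xi$ has degree at most $l$ in $a$. Hence $F_n$ is a polynomial of degree at most $3n$ in $v$ and $3n+1$ in $u$, vanishing at $u=0$.

For $\theta=\sigma\bar\theta$ with $\sigma=\|\theta\|_2>0$, write $\sum_{n<s}\mathbb EF_n(\zeta\bar\theta,v)=\sum_{l\ge1}a_l(\bar\theta)\zeta^l$. Define
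$$\Gamma_s(\theta)=\sum_{l\ge1}a_l(\bar\theta)\,\mathbb E[He_l(Z)f(\sigma Z)],\qquad\Gamma_s(0)=0 .$$
This depends on the law of $v$ only through its moments of degree at most $3s-3$. The first case, $\Gamma_1(\theta)=\bar\theta\,\mathbb E[Zf(\sigma Z)]$, is Stein's formula. The second is
$$\Gamma_2(\theta)_i=\Gamma_1(\theta)_i+\frac{\bar\theta_i^2\,\mathbb Ev_i^3}{2}\,\mathbb E[He_2(Z)f(\sigma Z)]+\frac{\bar\theta_i\sum_j\bar\theta_j^3\,\mathbb Ev_j^3}{6}\,\mathbb E[He_4(Z)f(\sigma Z)].\tag{3}$$

**Theorem 3.** *Under Assumption 1, for all $s\ge1$, $f\in C^s$ and $\theta\in\mathbb R^p$,*
$$\|\mathcal M(\theta)-\Gamma_s(\theta)\|_2\le C_{r,s}\,\|f^{(s)}\|_\infty\|\theta\|_\infty^s .$$

Solving $\Gamma_s(\theta)\approx\mathbb E[z_jyv]$ is the first round of the algorithm in the next section. It matches Theorem 1 up to a constant.

## 5. Extension to Multi-round Case

Let $\Theta=[-B/\sqrt p,B/\sqrt p]^p$ and $\rho_t=C_tp^{-s^t/2}$, with constants $C_t$ chosen in the proof. The following procedure runs in parallel for all $j\in[k]$. It uses $f=f_j-f_j(0)$, which has the same moment map as $f_j$.

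> **Algorithm 1: Corrected Scaled Least Squares**
>
> For $t=1,\dots,R$:
>
> 1. If $t=1$, estimate $Y=\mathbb E[z_jyv]$ by $\hat Y$, and estimate the moments of $v$ of degree at most $3s-3$. Let $\hat{\mathcal M}$ be the resulting estimate of $\Gamma_s$, and let $\mathcal K=\Theta$.
> 2. If $t>1$, estimate $\mathbb E[f^{(l)}(\langle\hat\theta_{t-1},v\rangle)v^{\otimes(l+1)}]$ for $0\le l<s$. Let $\hat{\mathcal M}$ be the resulting estimate of the degree $s-1$ Taylor polynomial of $\mathcal M$ at $\hat\theta_{t-1}$. Let $\mathcal K=\{\theta\in\Theta:\|\theta-\hat\theta_{t-1}\|_2\le\rho_{t-1}\}$.
> 3. Start in $\mathcal K$ and repeat $\theta\leftarrow\operatorname{Proj}_{\mathcal K}\big(\theta-(\hat{\mathcal M}(\theta)-\hat Y)/L\big)$ for $C\log p$ steps. Call the result $\hat\theta_t$.
>
> Return $\hat\beta_j=\sqrt p\,\hat\theta_R$.

**Theorem 4.** *Fix $R\ge1$ and $s\ge2$. Let Assumptions 1–3 hold and let $p\ge C$. With $kp^{O(s)}$ queries of tolerance $p^{-C}$ in $R$ rounds, Algorithm 1 satisfies, for all $j\in[k]$,*
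$$\|\hat\beta_j-\beta_j^*\|_2\le C\,p^{-(s^R-1)/2}.$$

**Complexity Analysis.** Step 3 does not touch the data. The total work is $kp^{O(s)}$ arithmetic operations, plus $O(k\log p)$ projections and one-dimensional Gaussian integrals. For $\varepsilon\le1$, one can answer $q$ queries with probability $1-\delta$ using $O(q\log(q/\delta)/(\varepsilon\tau)^2)$ locally private users and no extra rounds [7]. So the same rate holds for local protocols of polynomial cost.

Our main theorem shows that no other choice of queries gives a better exponent.

**Theorem 5.** *Fix $R\ge1$ and $s\ge2$. For all integers $C\le d\le p$ there is a near-linear link with the following property. Every $R$-round algorithm of cost at most $e^{cd}$ satisfies, on some regular instance with this link,*
$$\|\hat\beta_1-\beta_1^*\|_\infty\ge\big(Cd^3\sqrt p\big)^{-(s^R-1)}$$
*with probability at least $1-e^{-cd}$.*

**Remark 1.** Take $d$ to be a large multiple of $\log p$. Then Theorems 4 and 5 match up to logarithmic factors, in both the $\ell_\infty$ and $\ell_2$ norms. Taking $d$ to be a small power of $p$ shows that $R+1$ rounds of polynomial cost beat $R$ rounds of cost $\exp(p^{c})$.

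The links above vary with $p$, although their derivative bounds do not. This dependence can be removed.

**Theorem 6.** *Fix $R\ge1$ and $s\ge2$. There is one near-linear link such that the following holds for infinitely many $p$. Every $R$-round algorithm of cost at most $p^{c\log p}$ has $\ell_\infty$ error at least $(C\sqrt p\log^8p)^{-(s^R-1)}$, with probability $1-o(1)$, on some regular instance with this link.*

**Remark 2.** The sigmoid satisfies Assumption 3 for every $s$. So for this link, under Assumptions 1 and 2, one round of polynomial cost reaches error $p^{-A}$ for any fixed $A$. The term $1/\sqrt p$ is thus the joint effect of one round and two derivatives.

## 6. Proofs

**Proof of Lemma 1.** The matrix $\Sigma^{1/2}$ is a multiple of the identity and $\|x\|_2\le3$. The other conditions on $x$ follow from Assumption 1. Since $|f(t)|\le\frac98|t|$, the response is sub-Gaussian. Assumption 3 holds with $M=\frac78$, and the scale $c_j=1/\mathbb Ef'(\langle\beta_j^*,x\rangle)$ of [1] lies in $[\frac89,\frac87]$.

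It remains to check the conditions on $\ell_j$. We have $\ell_j(2)\ge\frac74$. Also $\mathbb E\langle x,\beta_j^{ols}\rangle^2\le\mathbb Ef(\langle\beta_j^*,x\rangle)^2\le(\frac94)^2$. Hence $\ell_j'\ge\frac78-2\cdot\frac18\cdot\frac94=\frac5{16}$ on $[0,2]$. ∎

The lower bounds need three more lemmas. The first produces admissible covariates.

**Lemma 2.** *Let $\mu$ be a law on $[-3,3]$ with mean 0 and variance 1. Let $H(v)=1+\sum_mc_m\chi(\langle\kappa_m,v\rangle)\ge0$, with $\sum_m|c_m|<\infty$. Suppose every coordinate of every $\kappa_m$ is a zero of $\hat\mu$ of order at least three. Then $H\,d\mu^{\otimes p}$ is a probability law satisfying Assumption 1, and any $p-1$ coordinates are independent.*

*Proof.* We have $\int u^l\chi(\kappa_{m,i}u)\,\mu(du)=0$ for $l=0,1,2$. So, for every value of $v_{-i}$, the integral $\int v_i^lH(v)\,\mu(dv_i)$ equals $1,0,1$ for $l=0,1,2$ respectively. ∎

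The second says that a query cannot detect an oscillation in an unknown direction, even if it sees a noisy response along that direction.

**Lemma 3.** *Let $\mu$ be a law on $[-3,3]$ with $|\hat\mu(t)|\le\frac12$ for $|t|\ge1$. Let $v\sim\mu^{\otimes d}$, $w$ uniform on $\{\pm1\}^d$ and $\epsilon\sim\mathcal N(0,1)$ be independent. If $|a|\ge1$, $|\delta|\le d^{-1/2}$ and $\Phi$ is complex-valued with $|\Phi|\le1$, then*
$$\mathbb E_w\Big|\mathbb E_{v,\epsilon}\big[\Phi(v,\delta\langle w,v\rangle+\epsilon)\,\chi(a\langle w,v\rangle)\big]\Big|\le Ce^{-d/8}.$$

*Proof.* Let $|a'|\ge\frac12$. The Gram matrix of the $2^d$ functions $\chi(a'\langle w,\cdot\rangle)$ is the $d$-th tensor power of a $2\times2$ matrix with unit diagonal and off-diagonal entries $\hat\mu(\pm2a')$. Its norm is at most $(3/2)^d$. Therefore, whenever $|\Phi_0|\le1$,
$$\mathbb E_w\big|\mathbb E_v[\Phi_0(v)\chi(a'\langle w,v\rangle)]\big|\le(3/4)^{d/2}.\tag{4}$$

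Let $\varphi$ be the standard normal density. The inner expectation in the lemma equals
$$\int\mathbb E_v\big[\Phi(v,y)\,\varphi(y-\delta\langle w,v\rangle)\,\chi(a\langle w,v\rangle)\big]\,dy.$$
Since $|\delta\langle w,v\rangle|\le3\sqrt d$, the range $|y|>4\sqrt d$ contributes at most $2e^{-d/2}$.

For the other $y$, substitute $\varphi(t)=\int e^{-2\pi^2\zeta^2}\chi(\zeta t)\,d\zeta$. The range $|\zeta|>\sqrt d/2$ contributes at most $8\sqrt d\,e^{-d}$. For the remaining $\zeta$, apply (4) with $a'=a-\zeta\delta$, for a total of at most $8\sqrt d\,(3/4)^{d/2}$. Finally, $\frac12\log\frac43>\frac18$. ∎

The third limits an algorithm to one secret per round. Let $w=(w_0,\dots,w_R)$ have independent, finitely valued entries, and let $P_w$ be the law of an observation. Call the family *$\eta$-hiding* if for every $0\le j<R$, every value of $w_{<j}$ and every query $\phi$, there is a function $S$ with
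$$\mathbb E_{w_{\ge j}}|P_w\phi-S(w_j)|\le\eta .$$

**Lemma 4.** *Consider an $\eta$-hiding family and an $R$-round algorithm of cost $T$. Outside an event of probability $2T\eta$, the output equals a random vector that is independent of $w_R$ given $w_{<R}$.*

*Proof.* Let $Q_j=\mathbb E[P_w\mid w_{\le j}]$. By Jensen's inequality, $\mathbb E_{w_{\ge j}}|P_w\phi-Q_j\phi|\le2\eta$.

Consider the ideal run that uses $Q_j$ in place of $P_w$ in round $j+1$, with exact replies to queries. Given $w_{<j}$, its history before round $j+1$ is independent of $w_{\ge j}$. So the bound above applies to each request of that round, and the ideal output has the required independence.

For queries, let the real reply be $Q_j\phi$ if this is valid, and $P_w\phi$ otherwise. By Markov's inequality the two runs separate with probability at most $2q\eta/\tau$.

For a protocol, write $W(du\mid o)=\Lambda\phi_u(o)W_0(du)$ with $0\le\phi_u\le1$. The real and ideal laws of a message differ in total variation by at most $\Lambda\int|P_w\phi_u-Q_j\phi_u|\,W_0(du)$, which has mean at most $2\Lambda\eta$. Couple the $n$ messages one at a time. ∎

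Until the proof of Theorem 6, the hard instances have $\epsilon\sim\mathcal N(0,1)$. In a regular instance, $(v,z_1y)$ is independent of $z$ and has the law of $(v,f(\langle\theta_1^*,v\rangle)+\epsilon)$. Averaging over $z$, we may treat each query as a function of this pair.

**Proof of Theorem 1.** Fix a smooth, odd, 1-periodic function $g$ equal to 1 on $[\frac18,\frac38]$. Put
$$\Delta=c_0\,p^{-(s-1)/2},\qquad f(t)=t-\Delta p^{-1/2}g(\sqrt p\,t).$$
For $c_0\le\frac1{16}$ small enough, $f$ is near-linear.

Let $\mu$ be the law of a sum of three independent uniform variables on $[-1,1]$. It has variance 1, and $\hat\mu(t)=(\sin(2\pi t)/(2\pi t))^3$. Fix a smooth 1-periodic function $h=\sum_mh_m\chi(m\,\cdot)\ge0$ with $h_0=1$, supported within $\frac1{16}$ of the integers.

The two secrets are $w=(w^{(2)},\dots,w^{(p)})\in\{\pm1\}^{p-1}$ and $b\in\{\pm1\}$, both uniform. Set
$$\beta^{w,b}=(\tfrac14+b\Delta,\;w).$$
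Let $v=(v_1,v')$, where $v_1$ is an independent random sign and $v'$ has density $h(\langle w,v'\rangle-\frac{1-b}4)$ with respect to $\mu^{\otimes(p-1)}$. By Lemma 2 the instance with parameter $\beta^{w,b}$ is regular.

Modulo 1, we have $\frac{v_1}4+\frac{1-b}4\equiv\frac{bv_1}4$. So on the support, $\langle\beta^{w,b},v\rangle$ is within $\frac18$ of $bv_1/4$ modulo 1. Thus $g(\langle\beta^{w,b},v\rangle)=bv_1$, and
$$f(\langle\beta^{w,b},x\rangle)=p^{-1/2}\big(v_1/4+\langle w,v'\rangle\big).\tag{5}$$
The sign $b$ has cancelled from the response. Expanding $h$ gives
$$P_{w,b}\phi=\sum_mh_m\,\chi\big(\tfrac{m(b-1)}4\big)\,\mathbb E\Big[\phi\big(v,\;p^{-1/2}(v_1/4+\langle w,v'\rangle)+\epsilon\big)\chi(m\langle w,v'\rangle)\Big],$$
where now $v'\sim\mu^{\otimes(p-1)}$. The term $m=0$ depends only on $w$. Lemma 3, with $d=p-1$ and $a=m$, bounds each other expectation. Since $\sum_m|h_m|<\infty$, the family is $Ce^{-p/8}$-hiding.

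Suppose a vector $u$ has $\operatorname{err}(u,\beta^{w,b})<\Delta/2$. Then $u_1/(w^{(2)}u_2)$ is larger than $\frac14$ if $b=1$, and smaller than $\frac14$ if $b=-1$. So, given $w$, no vector succeeds for both values of $b$. Apply Lemma 4 and average over $(w,b)$. ∎

**Proof of Theorem 2.** Keep $g$ and $\Delta$, take $w=(1,\dots,1)$, and let $v$ be uniform on $\{\pm1\}^p$. For $b=\pm1$, use the parameter $\beta^{w,b}$ and the link $t-b\Delta p^{-1/2}g(\sqrt p\,t)$. Since $\langle w,v'\rangle$ is an integer, $g(\langle\beta^{w,b},v\rangle)=v_1$. Both regression functions therefore equal the right side of (5). The parameters are separated as above. ∎

**Proof of Theorem 3.** Replacing $f$ by $f(\sigma\,\cdot)$, we may assume $\|\theta\|_2=1$. Put $\nu=\|\theta\|_\infty\le1$.

*Step 1: exponential functions.* By Assumption 1, $e^{u_iv_i}$ and $\psi(u_i,v_i)$ have the same conditional mean given $v_{-i}$. Replacing one factor at a time,
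$$\mathbb E\prod_ie^{u_iv_i}=\mathbb E\prod_i\psi(u_i,v_i)\qquad(u\in\mathbb C^p).$$
Choose $c\in(0,1]$, depending on $r$, so that $\Xi$ is holomorphic on a neighborhood of $|u|\le c$, with $|\Xi|\le|u|^2/4$ and $|\partial_u\Xi|\le|u|$ there. Taking the gradient of the last identity at $u=\zeta\theta$ gives
$$\mathbb E[ve^{\zeta\langle\theta,v\rangle}]=e^{\zeta^2/2}\,\mathbb EF(1)\qquad(|\zeta|\nu\le c).$$
On the disc $|t|\le c/(|\zeta|\nu)$ we have $\|F(t)\|_2\le2|\zeta|e^{|\zeta|^2/4}$. Cauchy's estimate gives, for all $\zeta$,
$$\|F_n(\zeta\theta,v)\|_2\le2|\zeta|e^{|\zeta|^2/4}(|\zeta|\nu/c)^n.\tag{6}$$
Taking $|\zeta|=1$ shows that $\|a_l(\theta)\|_2\le C$ for every $l$.

Fix a real unit vector $\omega$. Define a signed measure $D$ on $\mathbb R$ by
$$\int g\,dD=\mathbb E[\langle\omega,v\rangle g(\langle\theta,v\rangle)]-\sum_l\langle\omega,a_l(\theta)\rangle\,\mathbb E[He_l(Z)g(Z)].$$
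Its total variation is at most $C$, and we must bound $\int f\,dD$. Let $\mathcal L(\zeta)=\zeta^{-s}\int e^{\zeta t}D(dt)$. Summing (6) over $n\ge s$ gives, for $|\zeta|\nu\le c/2$,
$$|\mathcal L(\zeta)|\le C\nu^s|\zeta|\exp\big(\tfrac34(\operatorname{Re}\zeta)^2-\tfrac14(\operatorname{Im}\zeta)^2\big).$$
In particular $\mathcal L$ is entire. Cauchy's estimate on discs of radius $c/4$ gives
$$|\mathcal L(\mathrm i\xi)|+|\mathcal L'(\mathrm i\xi)|\le C\nu^se^{-\xi^2/8}\qquad\text{for real }|\xi|\le c/(4\nu).\tag{7}$$

*Step 2: general $f$.* Write $\tilde K(\xi)=\int K(t)e^{\mathrm i\xi t}dt$. Choose a real even Schwartz function $K$ such that $\tilde K$ is supported in $[-c/4,c/4]$ and equals 1 near 0. Let $K_\nu=\nu^{-1}K(\cdot/\nu)$. All moments of $K$ of positive order vanish, so Taylor's theorem gives
$$\|f-f*K_\nu\|_\infty\le C\nu^s\|f^{(s)}\|_\infty .$$
It remains to bound $\int f*K_\nu\,dD$.

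Let $V$ be the Schwartz function with $\tilde V(\xi)=\tilde K(\nu\xi)\mathcal L(\mathrm i\xi)$. Then $(-1)^sV^{(s)}=K_\nu*D$, and integration by parts gives $\int f*K_\nu\,dD=\int f^{(s)}V$. By Cauchy–Schwarz, Plancherel's identity and (7),
$$\|V\|_1\le C\big(\|\tilde V\|_2+\|\tilde V'\|_2\big)\le C\nu^s .$$
Taking the supremum over $\omega$ finishes the proof. ∎

**Proof of Theorem 4.** *Step 1: conditioning.* The Jacobian of $\mathcal M$ is $J(\theta)=\mathbb E[f'(\langle\theta,v\rangle)vv^T]$. It is symmetric, satisfies $J\preceq LI$, and is $C$-Lipschitz by (2). We claim that $J\succeq\frac M2I$ on $\Theta$.

The Jacobian of $\Gamma_1$ has radial eigenvalue $\mathbb E[Z^2f'(\sigma Z)]$. Its other eigenvalues equal
$$\sigma^{-1}\mathbb E[Zf(\sigma Z)]=\sigma^{-1}\int_0^\sigma\mathbb E[Z^2f'(tZ)]\,dt .$$
All are at least $M$ for $\sigma\le B+1$.

For $l=2,4$ we have $|\mathbb E[He_l(Z)f(\sigma Z)]|\le C\sigma^2$, because $He_l$ is orthogonal to affine functions. Also $\sum_j|\bar\theta_j|^3\le\|\bar\theta\|_4^2$. So (3) and Theorem 3 with $s=2$ give
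$$\|\mathcal M(\theta)-\Gamma_1(\theta)\|_2\le C\|\theta\|_4^2 .$$
Take $\theta\in\Theta$, a unit vector $u$, and $a=p^{-1/4}$. Both $\theta$ and $\theta+au$ have $\ell_4$ norm at most $(B+1)a$. Hence
$$a\langle u,J(\theta)u\rangle+Ca^2\ge\langle u,\mathcal M(\theta+au)-\mathcal M(\theta)\rangle\ge Ma-Ca^2 .$$
This proves the claim for $p\ge C$.

*Step 2: the inner iteration.* Suppose that $\theta^*\in\mathcal K$ and $\sup_{\mathcal K}\|\hat{\mathcal M}-\mathcal M\|_2+\|\hat Y-Y\|_2\le\eta$. Since $Y=\mathcal M(\theta^*)$, each step $\theta\mapsto\theta^+$ satisfies
$$\|\theta^+-\theta^*\|_2\le\big(1-\tfrac M{2L}\big)\|\theta-\theta^*\|_2+\eta/L .$$
For $\eta\ge p^{-s^R/2}$, the error after $C\log p$ steps is therefore at most $3\eta/M$.

*Step 3: induction.* Truncate $z_jy$ at $\pm\tau^{-1/2}$ and rescale. By Assumption 2, this estimates each coordinate of $Y$ within $C\sqrt\tau$. All other queried functions are bounded by $C\sqrt p$. Their means enter $\hat{\mathcal M}$ linearly, with coefficients of total size $p^{O(s)}$. So for $\tau=p^{-C}$ the replies contribute at most $p^{-s^R/2}$ to $\eta$.

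In round 1, Theorem 3 allows $\eta=Cp^{-s/2}$. In round $t>1$, suppose $\|\hat\theta_{t-1}-\theta^*\|_2\le\rho_{t-1}$. Then $\theta^*\in\mathcal K$, and by (2) the Taylor remainder on $\mathcal K$ is at most
$$\frac{G}{s!}\big(\mathbb E|\langle\theta-\hat\theta_{t-1},v\rangle|^{2s}\big)^{1/2}\le C\rho_{t-1}^s .$$
Choosing $C_1,\dots,C_R$ in turn gives $\|\hat\theta_t-\theta^*\|_2\le\rho_t$ for all $t$. Multiply by $\sqrt p$. ∎

**Proof of Theorem 5.** The parameter will be a sum of $R+1$ random sign vectors at decreasing scales. The link will have $R$ oscillations, and the $\ell$-th one will conceal the $\ell$-th vector until the previous vector is known.

For later use we allow two free parameters, an integer $p'\in[d,p]$ and a number $c_0\in(0,c_1]$. All constants are uniform in both. Coordinates beyond $p'$ are independent signs with coefficient zero, and we average them out. For this theorem take $p'=p$ and $c_0=c_1$.

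*Step 1: the link and the parameter.* Fix a smooth 1-periodic $g$ with $g(t)=t$ for $|t|\le\frac14$. Define $c_1$ by $Rc_1\max_{0\le l\le s}\|g^{(l)}\|_\infty=\frac18$. Put $\alpha=1/(48d)$ and $\delta_0=p^{-1/2}$. For $\ell=1,\dots,R$, put
$$\xi_\ell=\frac d{\delta_{\ell-1}},\qquad\lambda_\ell=c_0\xi_\ell^{-s},\qquad\delta_\ell=\frac{\alpha\lambda_\ell}{1-\sum_{j<\ell}\lambda_j\xi_j}.\tag{8}$$
By induction $\xi_\ell\ge d$ and the denominators lie in $[\frac12,1]$. Hence
$$\xi_\ell\delta_\ell\le\alpha/d,\qquad\delta_\ell\le d^{-3}\delta_{\ell-1},\qquad\xi_{\ell+1}\ge d^3\xi_\ell .\tag{9}$$
The link is
$$f(t)=t-\sum_{\ell=1}^R\lambda_\ell\,g(\xi_\ell t).$$
The derivatives of $f(t)-t$ of orders $1,\dots,s$ are bounded by $c_0/(8c_1)$, so $f$ is near-linear.

Let $w_0$ be uniform on $\{\pm1\}^{p'}$. Let $w_1,\dots,w_R$ be uniform on $\{\pm1\}^d$, padded with zeros. Define
$$\theta^{(\ell)}=\sum_{j=0}^\ell\delta_jw_j,\qquad\kappa_\ell=\xi_\ell\theta^{(\ell)}-\alpha w_\ell,\qquad\beta_1^*=\sqrt p\,\theta^{(R)}.$$
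By (9), $\|\beta_1^*\|_\infty\le2$. Define also the offsets
$$u_\ell=\xi_\ell\theta^{(R)}-\kappa_\ell=\alpha w_\ell+\xi_\ell\sum_{j>\ell}\delta_jw_j .$$
They are supported on $d$ coordinates and have entries of size at most $2\alpha$. The coefficient of $w_j$ in $\sum_\ell\lambda_\ell u_\ell$ is $\alpha\lambda_j+\delta_j\sum_{\ell<j}\lambda_\ell\xi_\ell$, which equals $\delta_j$ by (8). Thus
$$|\langle u_\ell,v\rangle|\le\tfrac18\ \text{ on }[-3,3]^{p'},\qquad\sum_\ell\lambda_\ell u_\ell=\theta^{(R)}-\theta^{(0)}.\tag{10}$$

*Step 2: the covariates.* Let $\mathcal I=\{-d,\dots,d\}^R$ and $\kappa(m)=\sum_\ell m_\ell\kappa_\ell$. The *level* of $m$ is the largest $\ell$ with $m_\ell\ne0$, and $m=0$ has level 0. Let $\mathcal F$ be the set of all values taken by coordinates of $\kappa(m)$, over all nonzero $m\in\mathcal I$ and all secrets.

For large $d$, each coordinate of $\kappa_\ell$ has absolute value between $\frac34\xi_\ell\delta_0$ and $\frac54\xi_\ell\delta_0$. By (9), if $m\in\mathcal I$ has level $\ell\ge1$, then
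$$|\kappa(m)_i|\ge\tfrac12|m_\ell|\,\xi_\ell\delta_0\ge\tfrac12|m_\ell|\,d^{3\ell-2}.$$
For given $\ell$ and $m_\ell$, at most $3^{\ell+1}(2d+1)^{\ell-1}$ values occur. Therefore
$$\sum_{a\in\mathcal F}\frac1{|a|}\le\frac{C\log d}{d}\le1 .$$

Let $\mu$ be the law of
$$U+\sum_{a\in\mathcal F}\frac{b_{a,1}+b_{a,2}+b_{a,3}}{4a},$$
where the $b_{a,i}$ are independent signs and $U$ is independent and uniform on $[-r_0,r_0]$. The sum over $\mathcal F$ is at most $\frac34$ in absolute value. So some $r_0\in[1,\sqrt3]$ gives variance 1, and $\mu$ is supported in $[-3,3]$. Moreover,
$$\hat\mu(t)=\frac{\sin(2\pi r_0t)}{2\pi r_0t}\prod_{a\in\mathcal F}\cos^3\Big(\frac{\pi t}{2a}\Big).$$
This vanishes to order at least three on $\mathcal F$, and $|\hat\mu(t)|\le\frac12$ for $|t|\ge1$. Note that $\mu$ does not depend on the secrets.

Let $\varphi_d$ be the $\mathcal N(0,1/d)$ density, and define
$$h(t)=\sum_{n\in\mathbb Z}\varphi_d(t+n)=\sum_{m\in\mathbb Z}e^{-2\pi^2m^2/d}\chi(mt),\qquad\eta_0=\sum_{|m|>d}e^{-2\pi^2m^2/d},$$
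$$\bar h(t)=\frac{\eta_0+\sum_{|m|\le d}e^{-2\pi^2m^2/d}\chi(mt)}{1+\eta_0}.$$
Then $\bar h\ge0$ has mean 1, $\|h\|_\infty\le C\sqrt d$, and $\|h-\bar h\|_\infty\le Ce^{-d}$. Give $v$ the density
$$\prod_{\ell=1}^R\bar h(\langle\kappa_\ell,v\rangle)$$
with respect to $\mu^{\otimes p'}$. Its frequencies are the vectors $\kappa(m)$ with $m\in\mathcal I$. By Lemma 2 the instance is regular.

*Step 3: cancellation.* Let $\omega(v)=(\langle\kappa_\ell,v\rangle)_{\ell\le R}$. Suppose $t\in\omega(v)+\mathbb Z^R$ and $\|t\|_\infty\le\frac18$. By (10), $g(\xi_\ell\langle\theta^{(R)},v\rangle)=t_\ell+\langle u_\ell,v\rangle$, and so
$$f(\langle\theta^{(R)},v\rangle)=\langle\theta^{(0)},v\rangle-\langle\lambda,t\rangle .\tag{11}$$

Fix a query $\phi$. For $\omega\in\mathbb R^R$ define
$$\Psi(v,\omega)=\sum_{t\in\omega+\mathbb Z^R}\ \prod_\ell\varphi_d(t_\ell)\ \mathbb E_\epsilon\,\phi\big(v,\langle\theta^{(0)},v\rangle-\langle\lambda,t\rangle+\epsilon\big).$$
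In the integral defining $P_w\phi$, replace $\bar h$ by $h$ and expand the product as a sum over $t\in\omega(v)+\mathbb Z^R$. The terms with $\|t\|_\infty>\frac18$ have total weight at most $Cd^{R/2}e^{-d/128}$, uniformly in $v$. To the other terms apply (11). This gives
$$P_w\phi=\mathbb E_{v\sim\mu^{\otimes p'}}\Psi(v,\omega(v))+O(e^{-cd}).$$

The function $\Psi(v,\cdot)$ is continuous and periodic. With $N\sim\mathcal N(0,I_R/d)$, its $m$-th Fourier coefficient is
$$\Psi_m(v)=\mathbb E_{N,\epsilon}\Big[\chi(-\langle m,N\rangle)\,\phi\big(v,\delta_0\langle w_0,v\rangle+\epsilon-\langle\lambda,N\rangle\big)\Big].$$
Given $\epsilon-\langle\lambda,N\rangle$, the vector $N$ is Gaussian with covariance $(dI+\lambda\lambda^T)^{-1}\succeq I/(2d)$. Hence $|\Psi_m(v)|\le e^{-\pi^2\|m\|_2^2/d}$. The Fourier series therefore converges absolutely, and we may truncate it:
$$P_w\phi=\sum_{m\in\mathcal I}I_m+O(e^{-cd}),\qquad I_m=\mathbb E_{v\sim\mu^{\otimes p'}}\big[\Psi_m(v)\,\chi(\langle\kappa(m),v\rangle)\big].\tag{12}$$

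*Step 4: hiding.* Fix $j<R$ and $w_{<j}$. The terms of (12) of level at most $j$ depend only on $w_{\le j}$. Let $S(w_j)$ be their sum.

Now let $m$ have level $\ell>j$. The secret $w_{\ell-1}$ is still random, and we condition on all the others. Since $\xi_\ell\delta_{\ell-1}=d$, we have $\kappa(m)=aw_{\ell-1}+\kappa'$, where $\kappa'$ does not involve $w_{\ell-1}$ and
$$a=m_\ell d+m_{\ell-1}(\xi_{\ell-1}\delta_{\ell-1}-\alpha).$$
The second term is absent for $\ell=1$. In all cases $|a|\ge d-d\alpha\ge1$.

- If $\ell=1$, apply Lemma 3 in dimension $p'$ with $\delta=\delta_0$ and
$$\Phi(v,y)=\chi(\langle\kappa',v\rangle)\,\mathbb E_N\big[\chi(-\langle m,N\rangle)\,\phi(v,y-\langle\lambda,N\rangle)\big].$$
- If $\ell\ge2$, then $\Psi_m$ does not involve $w_{\ell-1}$. Apply Lemma 3 in dimension $d$ with $\delta=0$, taking for $\Phi$ the average of $\Psi_m(v)\chi(\langle\kappa',v\rangle)$ over the other coordinates.

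In both cases $\mathbb E|I_m|\le Ce^{-d/8}$. There are at most $(2d+1)^R$ terms, so the family is $Ce^{-cd}$-hiding.

*Step 5: the error.* Given $w_{<R}$, distinct values of $w_R$ give parameters at $\ell_\infty$ distance $2\sqrt p\,\delta_R$. By Lemma 4, an algorithm of cost $T$ has error less than $\sqrt p\,\delta_R$ with probability at most $2^{-d}+CTe^{-cd}$, on average over the secrets.

Put $A=48d^3/c_0$. Since $s+1\le3(s-1)$, (8) gives
$$\delta_\ell\ge\frac{c_0\,\delta_{\ell-1}^s}{48\,d^{s+1}}\ge A\Big(\frac{\delta_{\ell-1}}A\Big)^s .$$
Iterating,
$$\sqrt p\,\delta_R\ge(A\sqrt p)^{-(s^R-1)}.\tag{13}$$
The theorem follows after decreasing $c$. ∎

**Proof of Theorem 6.** We choose a rapidly growing sequence $p_n$ and set $d_n=\lceil\log^2p_n\rceil$. Let $g_n$ be the link of the last proof with $p=p_n$, $d=p'=d_n$ and $c_0=c_1/d_n$. The function $g_n(t)-t$ is linear near 0 and bounded by $1/p_n$. Its derivatives of orders $1,\dots,s$ are bounded by $1/(8d_n)$. In the corresponding instances the index $\langle\beta_1^*,x\rangle$ lies in $E_n=[-6d_n/\sqrt{p_n},\,6d_n/\sqrt{p_n}]$.

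Start from $f^{[0]}(t)=t$ and define
$$f^{[n]}(t)=f^{[n-1]}(t)+\sigma_n\big(g_n(t)-t\big),\qquad\sigma_n=(f^{[n-1]})'(0).$$
Each $f^{[n]}$ is linear near 0. Choose $p_n$ so large that $p_n\ge e^{p_{n-1}}$, $d_n\ge2^{n+1}$, and $f^{[n-1]}$ is linear on $E_n$.

Since $\sum_n2/(8d_n)\le\frac18$, induction gives $\sigma_n\in[\frac78,\frac98]$, and $f^{[n]}$ converges in $C^s$ to a near-linear link $f$. On $E_n$ we have $f^{[n]}=\sigma_ng_n$ and $|f-f^{[n]}|\le4e^{-p_n}$.

In dimension $p_n$, use the link $f$, noise $\mathcal N(0,\sigma_n^2)$, and the covariates and parameters of the last proof. The law of $(x,y/\sigma_n,z)$ is within $Ce^{-p_n}$ in total variation of the law analyzed there. So the family is still $Ce^{-cd_n}$-hiding. Step 5 applies, and (13) holds with $A=48d_n^4/c_1$. ∎

## 7. Conclusion

The $1/\sqrt p$ term in the analysis of scaled least squares cannot be improved by any non-interactive query algorithm or local protocol of subexponential cost. It is the case $s=2$, $R=1$ of the optimal rate $p^{-(s^R-1)/2}$. Apart from Theorem 2, our lower bounds concern the forms of access in Definition 2. They do not apply to algorithms that hold raw covariate samples.

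Three questions remain open.

1. Can the logarithmic gap between Theorems 4 and 5 be closed for $R\ge2$?
2. Our lower bounds hold in the full class of [1], but Theorem 4 uses Assumption 1. What is the multi-round rate if the conditional moments are constant only along the true index?
3. Any $p-1$ of our hard covariates are independent. Under which weaker conditions than full independence does the error floor disappear?
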